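\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}
\newtheorem{remark}{Remark}
\newcommand{\re}{\operatorname{Re}}
\begin{document}

\title{Mappings with strictly pseudocontractive iterates: similarity to contractions and failure of the nonlinear ergodic theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a mapping whose iterates are all $\kappa$-strictly pseudocontractive becomes nonexpansive after a change of inner product. For linear mappings it does. More generally, every bounded Hilbert space operator with $\re T^n\le I$ for all $n$ is similar to a contraction, with an absolute bound on the similarity constant. For nonlinear mappings the answer is negative for every $\kappa>0$: any bounded sequence occurs as an orbit up to a weakly null term, so Baillon's ergodic theorem fails. An example in the plane gives a lower bound for the absolute constant.
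\end{abstract}

\section{Introduction}

Consider a self-mapping $S$ of a closed convex set $C$ in a real Hilbert space $H$. Following Liu \cite{Liu}, we call $S$ asymptotically $\kappa$-strictly pseudocontractive, where $0\le\kappa<1$, if
\begin{equation}\label{eq:asp}
\|S^nx-S^ny\|^2\le k_n\|x-y\|^2+\kappa\|(I-S^n)x-(I-S^n)y\|^2
\end{equation}
for all $x,y\in C$ and $n\ge1$, with $1\le k_n\to1$. We are mainly interested in the case $k_n\equiv1$, in which every iterate of $S$ is a $\kappa$-strict pseudocontraction. If $S=T$ is a bounded linear operator on $H$, then \eqref{eq:asp} implies
\begin{equation}\label{eq:lin}
\re\langle T^nx,x\rangle\le k_n\|x\|^2,\qquad x\in H,\ n\ge1.
\end{equation}
We write the real part so that \eqref{eq:lin} also makes sense in complex spaces.

In 2016, Hieu \cite{Hieu} gave two parallel hybrid algorithms for generalized equilibrium problems and (asymptotically) strict pseudocontractions. The proof of the second convergence theorem there asserts that \eqref{eq:asp} with $k_n\equiv1$ makes $S$ $1$-Lipschitz. This is not so (see Section \ref{sec:ex}), although any Lipschitz constant would serve in that proof. The assertion suggests a question.

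\begin{quote}
\emph{If \eqref{eq:asp} holds with $k_n\equiv1$, is $S$ nonexpansive for an equivalent Hilbert norm?}
\end{quote}

For linear mappings this asks for similarity to a contraction. In 1964, Foguel \cite{Fog} showed that bounded powers are not sufficient for this property. In 1967, Sz.-Nagy and Foia\c s proved it for their classes $C_\rho$ (see \cite{SNF}), and in particular when
\begin{equation}\label{eq:disc}
|\langle T^nx,x\rangle|\le\|x\|^2,\qquad x\in H,\ n\ge1,
\end{equation}
in a complex space. Holbrook \cite{Hol} and Badea \cite{Bad} extended this to operators whose powers are quadratically near to those of a contraction, up to fixed factors on both sides. More recently, Chalmoukis, Tsikalas and Yakubovich \cite{CTY} studied the condition
\begin{equation}\label{eq:kreiss}
(|\lambda|-1)\|(\lambda-T)^{-1}\|\le1+o(1)\quad\text{as }|\lambda|\downarrow1,
\end{equation}
which all operators of class $C_\rho$ satisfy. They obtained similarity from a quantitative form of \eqref{eq:kreiss} when the spectrum meets the unit circle at one point. Badea \cite{Bad2} deduced it from the contractivity of $\theta(T)$ for an inner function $\theta$ whose singularities avoid the spectrum.

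These results do not answer the question. Condition \eqref{eq:lin} with $k_n\equiv1$ replaces the disc in \eqref{eq:disc} by a half-plane. It implies neither \eqref{eq:kreiss} nor $\limsup\|T^n\|\le1$, and finitely many of its inequalities do not even bound the spectral radius by one.

For nonlinear mappings a positive answer would extend Baillon's theorem \cite{Bai}, by which the Ces\`aro means of a bounded nonexpansive orbit converge weakly. Hirano and Takahashi \cite{HT} proved that theorem for mappings of bounded sets satisfying \eqref{eq:asp} with $\kappa=0$.

We answer the question in both settings. Theorem \ref{th:main} shows that $\re T^n\le I$ for all $n$ implies similarity to a contraction, with an absolute constant. The proof uses Dirichlet's approximation theorem to show that the mean square of an orbit almost decreases when the averaging time is doubled, and then builds a contraction from this information. Theorem \ref{th:rate} allows $k_n\to1$ at a logarithmic rate. Theorem \ref{th:non} shows that for nonlinear mappings and any $\kappa>0$, condition \eqref{eq:asp} with $k_n\equiv1$ permits arbitrary weak behaviour of a bounded orbit.

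Section \ref{sec:pre} contains the tools. The theorems are proved in Section \ref{sec:main}, and Section \ref{sec:ex} works out an example in the plane.

\section{Preliminaries}\label{sec:pre}

\begin{definition}
A \emph{Hilbert norm of distortion at most $K$} on $H$ is a norm $|\cdot|_*$ induced by an inner product and satisfying $\|x\|\le|x|_*\le K\|x\|$ for all $x$.
\end{definition}

\begin{remark}\label{rem:complex}
Condition \eqref{eq:lin} passes to the complexification of a real operator, and a Hilbert norm on the complexification restricts to one on the real space. We therefore prove the linear results in complex spaces. They hold in real spaces as well.
\end{remark}

Let $f(z)=\sum_nF_nz^n$ be a polynomial whose coefficients are complex matrices, possibly rectangular. We write
\[
f(T)=\sum_nF_n\otimes T^n,\qquad \|f\|_\infty=\max_{|z|\le1}\|f(z)\|,\qquad f_a(z)=\sum_{n\ge a}F_nz^{n-a}.
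\]
Note that $\|F_n\|\le\|f\|_\infty$. Operators on $H$ act on columns of vectors entry by entry.

\begin{lemma}[von Neumann, Sz.-Nagy, Paulsen; see \cite{Pau}]\label{lem:pau}
If $\|T\|\le1$, then $\|f(T)\|\le\|f\|_\infty$ for every matrix polynomial $f$. Conversely, if $\|f(T)\|\le K\|f\|_\infty$ for every such $f$, then $T$ is nonexpansive for a Hilbert norm of distortion at most $K$.
\end{lemma}

\begin{lemma}[Dirichlet]\label{lem:dir}
If $|\zeta|=1$ and $P,Q$ are positive integers, then $|\zeta^q-1|\le2\pi/Q$ for some $q\in\{P,2P,\ldots,QP\}$.
\end{lemma}

\begin{lemma}[Douglas \cite{Dou}]\label{lem:dou}
If $X,Y$ are bounded operators from $H$ to Hilbert spaces and $\|Yx\|\le\|Xx\|$ for all $x$, then $Y=VX$ for a linear contraction $V$.
\end{lemma}

The next estimate is a form of the classical strong summability of Fourier series.

\begin{lemma}\label{lem:shift}
For $|z|=1$, $N\ge1$ and every vector $v$,
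\[
\sum_{a=1}^N\|f_a(z)v\|^2\le11N\|f\|_\infty^2\|v\|^2.
\]
\end{lemma}
\begin{proof}
We have $\sum_{a\ge1}f_a(z)w^{a-1}=(f(z)-f(w))/(z-w)$. Parseval's identity on the circle $|w|^2=1-1/N$ gives
\[
\sum_{a\ge1}(1-1/N)^{a-1}\|f_a(z)v\|^2\le4N\|f\|_\infty^2\|v\|^2.
\]
The first $N$ weights are at least $1/e$, and $4e<11$.
\end{proof}

We shall also use the identity
\begin{equation}\label{eq:id}
\|\beta x+(1-\beta)y\|^2=\beta\|x\|^2+(1-\beta)\|y\|^2-\beta(1-\beta)\|x-y\|^2.
\end{equation}

\section{Main results}\label{sec:main}

We treat linear mappings first. Let $T$ be a bounded operator on a complex Hilbert space $H$, and put
\[
A_N=\frac1N\sum_{n=0}^{N-1}T^{*n}T^n.
\]
The first lemma is elementary and we claim no novelty for it; compare \cite{GWZ}.

\begin{lemma}\label{lem:pb}
If $k\ge1$ and $\re T^n\le kI$ for all $n\ge1$, then $\|T^n\|\le(k+2)(k+4)$ for all $n$.
\end{lemma}
\begin{proof}
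If $\re X\le kI$ and $\re\lambda>k$, then $\lambda-X$ is invertible and $\|(\lambda-X)^{-1}\|\le(\re\lambda-k)^{-1}$. Hence every point $\mu$ of the spectrum of $T$ satisfies $\re\mu^n\le k$ for all $n$. By Lemma \ref{lem:dir}, $\re\mu^n\ge|\mu|^n/2$ for arbitrarily large $n$, so $|\mu|\le1$.

Thus $M_r=\sup_{n\ge1}\|r^nT^n\|$ is finite for $0<r<1$. For $X=r^nT^n$ and $\lambda=k+2$, the identity $X=(\lambda-X)^{-1}(\lambda^2-X^2)-\lambda$ gives
\[
M_r\le\tfrac12(\lambda^2+M_r)+\lambda.
\]
So $M_r\le\lambda(\lambda+2)$, and we let $r\to1$.
\end{proof}

\begin{lemma}\label{lem:dec}
Suppose that $\|T^n\|\le M$ for all $n\ge0$. Let $0<\delta\le1$ and $N\ge\delta^{-5}$, and assume that $\re T^n\le(1+\delta^6)I$ for all $n\ge\delta^5N$. Then
\[
A_{2N}\le A_N+c_M\delta I,
\]
where $c_M$ depends only on $M$.
\end{lemma}
\begin{proof}
Constants implied by $\lesssim$ depend only on $M$. Fix a unit vector $x$. For integers $n$ put
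\[
w(n)=\max\Big\{0,\min\Big\{1,\frac n{\delta N},\frac{N-n}{\delta N}\Big\}\Big\},
\]
and for $|\zeta|=1$ put
\[
v=\sum_{n\ge0}w(n)\zeta^{-n}T^nx,\qquad
r=Tv-\zeta v=\sum_{n\ge0}\big(w(n-1)-w(n)\big)\zeta^{1-n}T^nx.
\]
The increments of $w$ have modulus at most $1/(\delta N)$, and its total variation is at most $2$. Integrating over $\zeta$ with normalized arc length, we get
\begin{equation}\label{eq:vr}
\int\|v\|^2\le M^2N,\qquad\int\|r\|^2\le\frac{2M^2}{\delta N}.
\end{equation}

Now fix $\zeta$. Lemma \ref{lem:dir} with $P=\lceil\delta^5N\rceil$ and $Q=\lceil\delta^{-3}\rceil$ gives an integer $q$ such that
\[
\delta^5N\le q\le4\delta^2N,\qquad|\zeta^q-1|\le2\pi\delta^3.
\]
By telescoping,
\begin{equation}\label{eq:tel}
\|T^{n+t}v-\zeta^tT^nv\|\le tM\|r\|,\qquad n,t\ge0.
\end{equation}
In particular, $\|T^qv-v\|\lesssim\delta^3\|v\|+q\|r\|$. The hypothesis on $T^q$ gives, for every $y\in H$,
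\[
\|T^qy\|^2-\|y\|^2=2\re\langle T^qy-y,y\rangle+\|T^qy-y\|^2\le2\delta^6\|y\|^2+\|T^qy-y\|^2.
\]
Write $N=sq+t$ with $0\le t<q$, and add these inequalities for $y=T^{iq}v$, $0\le i<s$. This yields
\[
\|T^{sq}v\|^2-\|v\|^2\lesssim\frac Nq\big(\delta^6\|v\|^2+q^2\|r\|^2\big)\lesssim\delta\|v\|^2+\delta^2N^2\|r\|^2.
\]
By \eqref{eq:tel} we also have
\[
\|T^Nv\|^2-\|T^{sq}v\|^2\le2M^2q\|v\|\|r\|\lesssim\delta^2\|v\|^2+\delta^2N^2\|r\|^2.
\]
Therefore $\|T^Nv\|^2-\|v\|^2\lesssim\delta\|v\|^2+\delta^2N^2\|r\|^2$ for every $\zeta$. This bound no longer involves $q$. Integrating it, and using Parseval's identity and \eqref{eq:vr}, we obtain
\[
\sum_{n=0}^{N-1}w(n)^2\big(\|T^{n+N}x\|^2-\|T^nx\|^2\big)\lesssim\delta N.
\]
At most $3\delta N$ of these weights differ from $1$. Replacing them by $1$ changes the sum by at most $3M^2\delta N$ and turns it into $2N\langle(A_{2N}-A_N)x,x\rangle$.
\end{proof}

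We next show that this approximate monotonicity produces a new inner product. Until the end of Lemma \ref{lem:crit} we assume only that, for some integer $m\ge0$ and numbers $M\ge1$, $\epsilon_j\ge0$,
\begin{equation}\label{eq:hyp}
\sup_{n\ge0}\|T^n\|\le M,\qquad A_{2^{j+1}}\le A_{2^j}+\epsilon_jI\quad(j\ge m),\qquad\eta:=\sum_{j\ge m}\epsilon_j<\infty.
\end{equation}
Let $\Phi(X)=T^*XT$. For $j\ge m$ and $N=2^j$, put
\[
\alpha_j(t)=\frac{1+t+\cdots+t^{N-1}}N,\qquad B_j=\alpha_j(\Phi)^2(I),\qquad D_j=B_j-\Phi(B_j).
\]
The operator $B_j$ is a convex combination of the $T^{*n}T^n$ with $n<2N$, so
\begin{equation}\label{eq:B}
M^{-2}\|T^{2N}x\|^2\le\langle B_jx,x\rangle\le M^2\|x\|^2.
\end{equation}
Moreover, $D_j=(A_N-\Phi^N(A_N))/N=2(A_N-A_{2N})/N$. By \eqref{eq:hyp} we may define
\[
\gamma_j=2\epsilon_j/2^j,\qquad G_j=(D_j+\gamma_jI)^{1/2}.
\]
At level $j$ we write $(\ell_1,\ell_2,\ell_3,\ell_4)=(0,N,N,2N)$. Since $\alpha_{j+1}(t)=\alpha_j(t)(1+t^N)/2$,
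\begin{equation}\label{eq:ref}
B_{j+1}=\frac14\sum_{i=1}^4\Phi^{\ell_i}(B_j),\qquad D_{j+1}=\frac14\sum_{i=1}^4\Phi^{\ell_i}(D_j).
\end{equation}

Fix an integer $p>m$. For $m\le j<p$, the second identity in \eqref{eq:ref} gives
\[
\sum_{i=1}^4\big\|\tfrac12G_jT^{\ell_i}x\big\|^2\le\|G_{j+1}x\|^2+M^2\gamma_j\|x\|^2.
\]
At level $p$ we have $\|B_p^{1/2}Tx\|^2+\|G_px\|^2=\|B_p^{1/2}x\|^2+\gamma_p\|x\|^2$. So Lemma \ref{lem:dou} provides contractions $V_j:H^2\to H^4$ and $V_p:H^2\to H^2$, between direct sums of copies of $H$, such that
\begin{equation}\label{eq:V}
\begin{aligned}
V_j\big(G_{j+1}x,\,M\sqrt{\gamma_j}\,x\big)&=\big(\tfrac12G_jT^{\ell_i}x\big)_{i=1}^4\qquad(m\le j<p),\\
V_p\big(B_p^{1/2}x,\,M\sqrt{\gamma_p}\,x\big)&=\big(B_p^{1/2}Tx,\,G_px\big).
\end{aligned}
\end{equation}
For $m\le j<p$, let $L_j$ be the direct sum of copies of $H$ indexed by the pairs $(i,n)$ with $1\le i\le4$ and $0\le n<\ell_i$. Put $L_p=H$ and $L=L_m\oplus\cdots\oplus L_p$. Define $J=(J_m,\ldots,J_p):H\to L$ by
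\[
J_jx=\big(\tfrac12G_jT^nx\big)_{i,n}\quad(j<p),\qquad J_px=B_p^{1/2}x.
\]
The following procedure shifts the contents of each level and passes what leaves it to the level below.

\begin{construction}\label{con:lin}
\textbf{Input.} A vector $s=(s^m,\ldots,s^p)\in L$ and vectors $w_m,\ldots,w_p\in H$.

\noindent\textbf{Step 1.} Put $(\tilde s^p,u_p)=V_p(s^p,w_p)$ and $j=p-1$.

\noindent\textbf{Step 2.} Extend $s^j$ by the four entries $(s^j_{i,\ell_i})_{i=1}^4=V_j(u_{j+1},w_j)$.

\noindent\textbf{Step 3.} Put
\[
\tilde s^j_{i,n}=s^j_{i,n+1}\quad(0\le n<\ell_i),\qquad u_j=\frac12\sum_{i=1}^4s^j_{i,0}.
\]

\noindent\textbf{Step 4.} If $j>m$, decrease $j$ by one and repeat from Step 2. Otherwise return $\tilde s=(\tilde s^m,\ldots,\tilde s^p)$.
\end{construction}

The output depends linearly on the input. We write it as $\tilde s=Zs+\sum_{j=m}^pE_jw_j$, with $Z:L\to L$ and $E_j:H\to L$.

\begin{lemma}\label{lem:model}
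The operators $J$, $Z$ and $E_j$ have the following properties.
\begin{itemize}
\item[\rm i.] $M^{-2}\|T^{2^{m+1}}x\|^2\le\|Jx\|^2\le M^2(1+2\eta)\|x\|^2$ for all $x\in H$.
\item[\rm ii.] $ZZ^*+\sum_jE_jE_j^*\le I$.
\item[\rm iii.] $JT=ZJ+M\sum_j\sqrt{\gamma_j}\,E_j$.
\item[\rm iv.] $Z^aE_j=0$ whenever $j<p$ and $a\ge2^{j+2}$.
\end{itemize}
\end{lemma}
\begin{proof}
i. For $j<p$, telescoping in $n$ and \eqref{eq:ref} give
\[
\|J_jx\|^2=\langle(B_j-B_{j+1})x,x\rangle+\frac{\gamma_j}4\sum_{i=1}^4\sum_{n<\ell_i}\|T^nx\|^2.
\]
The last term lies between $0$ and $2M^2\epsilon_j\|x\|^2$. Hence
\[
0\le\|Jx\|^2-\langle B_mx,x\rangle\le2M^2\eta\|x\|^2,
\]
and \eqref{eq:B} applies.

ii. Step 1 gives $\|\tilde s^p\|^2+\|u_p\|^2\le\|s^p\|^2+\|w_p\|^2$. Since $\|u_j\|^2\le\sum_i\|s^j_{i,0}\|^2$, Steps 2 and 3 give
\[
\|\tilde s^j\|^2+\|u_j\|^2\le\|s^j\|^2+\|u_{j+1}\|^2+\|w_j\|^2.
\]
Adding, we get $\|\tilde s\|^2\le\|s\|^2+\sum_j\|w_j\|^2$. So the row $[Z,E_m,\ldots,E_p]$ is a contraction.

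iii. Take $s=Jx$ and $w_j=M\sqrt{\gamma_j}\,x$. By \eqref{eq:V} and downward induction on $j$, we have $u_j=G_jx$ and $\tilde s^j=J_jTx$ at every level.

iv. The range of $E_j$ lies in $L_m\oplus\cdots\oplus L_j$. For $j<p$ this subspace is invariant under $Z$, and on it Step 2 adds only zeros to level $j$. So level $j$ vanishes after $2^{j+1}$ applications of $Z$. Level $j-1$ vanishes after $2^j$ further applications, and so on. The total is less than $2^{j+2}$.
\end{proof}

In the next proof the error in iii is estimated through a row norm, an idea also used in \cite{Hol,Bad}. Here the estimate involves the unknown constant itself, which is then absorbed.

\begin{lemma}\label{lem:crit}
If \eqref{eq:hyp} holds with $\eta\le(10M)^{-4}$, then $T$ is nonexpansive for a Hilbert norm of distortion at most $2^{m+3}M+11M^2$.
\end{lemma}
\begin{proof}
Fix $d$. Let $K_d$ be the supremum of $\|f(T)\|$ over matrix polynomials of all sizes with $\deg f\le d$ and $\|f\|_\infty\le1$. Then $K_d\le(d+1)M<\infty$. Use Construction \ref{con:lin} with $2^{p+2}\ge d$.

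Let $f$ be such a polynomial, and let $x$ be a column of vectors with $\|x\|=1$. Iterating Lemma \ref{lem:model}.iii gives
\[
JT^n=Z^nJ+M\sum_j\sqrt{\gamma_j}\sum_{a=1}^nZ^{a-1}E_jT^{n-a}.
\]
Therefore
\begin{equation}\label{eq:int}
Jf(T)x=f(Z)Jx+M\sum_{j=m}^p\sqrt{\gamma_j}\sum_{a=1}^{2^{j+2}}Z^{a-1}E_jf_a(T)x.
\end{equation}
The terms with $a>2^{j+2}$ vanish by Lemma \ref{lem:model}.iv if $j<p$, and because $f_a=0$ if $j=p$.

By Lemma \ref{lem:model}.ii, $Z$ is a contraction and
\[
\sum_{a,j}Z^{a-1}E_jE_j^*Z^{*(a-1)}\le\sum_{a\ge1}Z^{a-1}(I-ZZ^*)Z^{*(a-1)}\le I.
\]
Thus the row $[Z^{a-1}E_j]_{a,j}$ is a contraction. By Lemma \ref{lem:shift}, the column with entries $f_1,\ldots,f_{2^{j+2}}$ is a matrix polynomial of degree at most $d$ and norm at most $(11\cdot2^{j+2})^{1/2}$. Hence the squared norm of the last term in \eqref{eq:int} is at most
\[
M^2\sum_j\gamma_j\sum_{a=1}^{2^{j+2}}\|f_a(T)x\|^2\le M^2\sum_j11\cdot2^{j+2}\gamma_jK_d^2\le88M^2\eta K_d^2.
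\]
Put $N=2^{m+1}$. Lemmas \ref{lem:pau} and \ref{lem:model}.i now show that every matrix polynomial $f$ of degree at most $d$ satisfies
\begin{equation}\label{eq:tail}
\|T^Nf(T)\|\le M^2\big(\sqrt{1+2\eta}+10\sqrt\eta\,K_d\big)\|f\|_\infty.
\end{equation}

It remains to remove the factor $T^N$. Given $f$ with $\deg f\le d$ and $\|f\|_\infty\le1$, put
\[
g(z)=\frac1N\sum_{a=N+1}^{2N}z^{a-N}f_a(z).
\]
Then $\deg g\le d$, and $\|g\|_\infty\le\sqrt{22}<5$ by Lemma \ref{lem:shift}. The polynomial $f-z^Ng$ is an average of partial sums of $f$ with at most $2N$ terms, so $\|f(T)-T^Ng(T)\|\le2NM$. Applying \eqref{eq:tail} to $g$, we get
\[
K_d\le2NM+5M^2\sqrt{1+2\eta}+50M^2\sqrt\eta\,K_d.
\]
Since $50M^2\sqrt\eta\le1/2$, it follows that $K_d\le4NM+11M^2$. This bound does not depend on $d$, so Lemma \ref{lem:pau} applies.
\end{proof}

\begin{theorem}\label{th:main}
There is an absolute constant $K$ with the following property. If $T$ is a bounded linear operator on a real or complex Hilbert space and
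\[
\re\langle T^nx,x\rangle\le\|x\|^2\quad\text{for all $x$ and all $n\ge1$},
\]
then $T$ is nonexpansive for a Hilbert norm of distortion at most $K$. In particular, this holds for every linear mapping satisfying \eqref{eq:asp} on $H$ with $k_n\equiv1$, whatever the value of $\kappa$.
\end{theorem}
\begin{proof}
By Remark \ref{rem:complex} we may assume that the space is complex. Lemma \ref{lem:pb} allows $M=15$. Lemma \ref{lem:dec} with $N=2^j$ and $\delta=2^{-j/5}$ gives \eqref{eq:hyp} with $\epsilon_j=c_{15}2^{-j/5}$. Choose an absolute $m$ such that $\sum_{j\ge m}\epsilon_j\le150^{-4}$, and apply Lemma \ref{lem:crit}.
\end{proof}

\begin{corollary}
Let $T$ be as in Theorem \ref{th:main}. Then $\|f(T)\|\le K\max_{|z|\le1}|f(z)|$ for every polynomial $f$. Moreover, for arbitrary $\beta_n\in[0,1]$ and every fixed point $u$ of $T$, the Mann iterates $x_{n+1}=\beta_nx_n+(1-\beta_n)Tx_n$ satisfy
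\[
\sum_{n\ge0}\beta_n(1-\beta_n)\|x_n-Tx_n\|^2\le K^2\|x_0-u\|^2.
\]
\end{corollary}
\begin{proof}
The first claim is von Neumann's inequality in the new norm. In that norm, \eqref{eq:id} gives
\[
|x_{n+1}-u|_*^2\le|x_n-u|_*^2-\beta_n(1-\beta_n)|x_n-Tx_n|_*^2,
\]
and we sum over $n$.
\end{proof}

\begin{theorem}\label{th:rate}
Let a bounded linear operator $T$ satisfy \eqref{eq:lin} with $1\le k_n\to1$, and put $a_n=\sup_{i\ge n}(k_i-1)$. If $\sum_na_n^{1/6}/n<\infty$, then $T$ is nonexpansive for an equivalent Hilbert norm whose distortion is bounded in terms of $\{k_n\}$ alone.
\end{theorem}
\begin{proof}
Lemma \ref{lem:pb} with $k=\sup_nk_n$ gives a power bound $M$. Put
\[
\delta_j=\max\{a_{2^{\lfloor j/2\rfloor}},\,2^{-j/2}\}^{1/6}.
\]
By Cauchy condensation, $\sum_j\delta_j<\infty$. Since $\delta_j^52^j\ge2^{j/2}$, Lemma \ref{lem:dec} applies with $N=2^j$ and $\delta=\delta_j$ for all large $j$. Now use Lemma \ref{lem:crit} with $\epsilon_j=c_M\delta_j$ and $m$ large.
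\end{proof}

\begin{remark}
Theorem \ref{th:rate} covers $k_n-1=O((\log n)^{-b})$ for every $b>6$. Some rate is needed, since \cite[Theorem 1.3]{CTY} gives an operator with $\|T^n\|\le1+(\log(n+1))^{-1/2}$ that is not similar to a contraction. We do not claim that the exponent $6$ is optimal.
\end{remark}

We turn to nonlinear mappings. Let $e_0,e_1,\ldots$ be the standard basis of the real space $\ell^2$, let $U$ be the isometry with $Ue_i=e_{i+1}$, and let
\[
\Delta=\Big\{a\in\ell^2:\ a_i\ge0\text{ for all }i,\ \sum_ia_i\le1\Big\}.
\]
This set is bounded, closed, convex and invariant under $U$. We shall retract it onto a subset that narrows to a line segment near each vertex $e_i$. Fix $\varepsilon\in(0,1/2)$.

\begin{construction}\label{con:non}
\textbf{Step 1.} Choose $\sigma_0\in(0,1/4)$ and a smooth function $\Theta:\mathbb R\to[0,\pi/4]$ such that
\[
\Theta=0\text{ on }(-\infty,\log\sigma_0],\quad\Theta=\tfrac\pi4\text{ on }[\log\tfrac14,\infty),\quad0\le\Theta'\le\varepsilon,\quad|\Theta''|\le\varepsilon.
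\]
This is possible when $\sigma_0$ is small.

\noindent\textbf{Step 2.} For a given $i$, write each $a\in\Delta\setminus\{e_i\}$ as
\[
a=e_i+\sigma b(\theta),\qquad b(\theta)=-\cos\theta\,e_i+\sin\theta\,\omega,\qquad\sigma=\|a-e_i\|,
\]
where $\omega$ is a unit vector with nonnegative coordinates and $\omega_i=0$. Here $0\le\theta\le\pi/4$, because $\|a-a_ie_i\|\le1-a_i$. Let $\Omega_i$ be the set of those $a$ for which $\theta>\Theta(\log\sigma)$.

\noindent\textbf{Step 3.} For $a\in\Omega_i$, let $u$ solve
\begin{equation}\label{eq:u}
u=\log\sigma+\Theta'(u)\big(\theta-\Theta(u)\big),
\end{equation}
and put $\rho(a)=e_i+\exp(u)\,b(\Theta(u))$, with the same $\omega$.

\noindent\textbf{Step 4.} For $a\in\Delta$ outside $\Omega=\bigcup_i\Omega_i$, put $\rho(a)=a$.
\end{construction}

In the coordinates $(\log\sigma,\theta)$, Step 3 projects orthogonally onto the graph of $\Theta$. On $\Omega_i$ we use the abbreviations
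\[
d=\theta-\Theta(u),\qquad\tau=\Theta'(u),\qquad\lambda=\frac{\exp(u)\sin\Theta(u)}{\sigma\sin\theta}.
\]

\begin{lemma}\label{lem:rho}
The mapping $\rho$ is a continuous retraction of $\Delta$ onto $\Delta\setminus\Omega$, and $\rho U=U\rho$. On $\Omega_i$, the number $u$ is a smooth function of $(\sigma,\theta)$, and $0<d/2\le1-\lambda^2\le1$.
\end{lemma}
\begin{proof}
The function $u\mapsto u-\Theta'(u)(\theta-\Theta(u))$ has derivative at least $1-\varepsilon$. So \eqref{eq:u} has a unique solution, which is smooth in $(\sigma,\theta)$. If $d\le0$, then $u\le\log\sigma$ and $\theta\le\Theta(u)\le\Theta(\log\sigma)$, which is impossible in $\Omega_i$. Hence $u\ge\log\sigma$ and
\[
0<d\le\theta-\Theta(\log\sigma)<1.
\]
On $\Omega_i$ we have $\sigma<1/4$, so $\sigma\le\exp(u)=\sigma\exp(\tau d)<1/2$. Since $\cot\ge1$ on $(0,\pi/4]$, we have $\sin\Theta(u)\le\exp(-d)\sin\theta$. Thus $\lambda\le\exp(-d/2)$, and $1-\lambda^2\ge d/2$.

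The $i$-th coordinate of $\rho(a)$ lies in $[1/2,a_i]$, and the other coordinates are those of $a$ multiplied by $\lambda$. So $\rho(a)\in\Delta$. By construction $\rho(a)\notin\Omega_i$. Since $\|\rho(a)-e_i\|<1/2$, it lies in no other $\Omega_j$ either.

The sets $\Omega_i$ are relatively open in $\Delta$ and uniformly separated. On $\Omega_i$,
\[
\|\rho(a)-a\|\le2\sigma d\le2\sigma\big(\theta-\Theta(\log\sigma)\big),
\]
which tends to $0$ at the relative boundary of $\Omega_i$. So $\rho$ is continuous. Finally, $Ua\notin\Omega_0$, and $Ua$ has coordinates $(\sigma,\theta,U\omega)$ with respect to $e_{i+1}$. This gives $\rho U=U\rho$.
\end{proof}

Choose a smooth $\psi:[0,\infty)\to[0,1]$ with $\psi(0)=1$ and $\psi=0$ on $[\sigma_0,\infty)$. Let $y_0,y_1,\ldots$ lie in the closed ball $B$ of radius $\varepsilon/\max|\psi'|$ about the origin of a real Hilbert space $H_0$. Define a continuous mapping $g:\Delta\to B$ by
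\[
g(a)=\sum_i\psi(\|a-e_i\|)\,y_i.
\]
At most one term of the sum is nonzero.

\begin{lemma}\label{lem:der}
Given $\kappa\in(0,1)$, the following holds if $\varepsilon$ is small enough in terms of $\kappa$ alone. Let $a(t)$ move in $\Omega_i$ with constant velocity $h$, and let $n\ge1$. Put $r(t)=\rho(a(t))$ and $q(t)=g(U^nr(t))$. Then
\begin{equation}\label{eq:der}
\|\dot r\|^2+\|\dot q\|^2\le\|h\|^2+\kappa\|h-U^n\dot r\|^2.
\end{equation}
\end{lemma}
\begin{proof}
We may assume that $\|h\|=1$. All constants below are absolute. Put $b^\perp(\theta)=\sin\theta\,e_i+\cos\theta\,\omega$, and
\[
\xi=\dot\sigma,\qquad\chi=\sigma\dot\theta,\qquad\nu=\sigma\sin\theta\,\dot\omega,\qquad\tilde\xi=\exp(u)\,\dot u.
\]
The vector $\nu$ is orthogonal to $e_i$ and $\omega$, so we have the orthogonal decompositions
\begin{equation}\label{eq:dec}
h=\xi b(\theta)+\chi b^\perp(\theta)+\nu,\qquad
\dot r=\tilde\xi\,b(\Theta(u))+\tau\tilde\xi\,b^\perp(\Theta(u))+\lambda\nu.
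\end{equation}
Differentiating \eqref{eq:u} gives
\begin{equation}\label{eq:xi}
\tilde\xi=\frac{\exp(\tau d)(\xi+\tau\chi)}{1+\tau^2-\Theta''(u)d}=\big(1+O(\varepsilon d)\big)\frac{\xi+\tau\chi}{1+\tau^2}.
\end{equation}
Put
\[
X=\frac{\xi+\tau\chi}{\sqrt{1+\tau^2}},\qquad Y=\frac{\chi-\tau\xi}{\sqrt{1+\tau^2}},\qquad\delta=1-\lambda^2.
\]
Then $X^2+Y^2+\|\nu\|^2=1$ and $\|\dot r\|^2=(1+O(\varepsilon d))X^2+\lambda^2\|\nu\|^2$.

Next, $q=\psi(\exp u)\,y_{i+n}$, so $\|\dot q\|\le\varepsilon|\tilde\xi|$. If $\dot q\ne0$, then $\exp u<\sigma_0$, and hence $\lambda=0$ and $\delta=1$. In all cases $d\le2\delta$ by Lemma \ref{lem:rho}. Therefore, for some constant $c$,
\begin{equation}\label{eq:W}
\|\dot r\|^2+\|\dot q\|^2\le1-Y^2-\delta\|\nu\|^2+c\varepsilon\delta.
\end{equation}

If the left side of \eqref{eq:W} is at most $1$, then \eqref{eq:der} holds. Otherwise $Y^2+\delta\|\nu\|^2<c\varepsilon\delta$. As $0<\delta\le1$, this forces $Y$, $\nu$ and hence $\chi$ to be $O(\sqrt\varepsilon)$, and $|\xi|=1+O(\varepsilon)$. By \eqref{eq:dec} and \eqref{eq:xi},
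\[
h-U^n\dot r=\xi\big(b(\theta)-U^nb(\Theta(u))\big)+O(\sqrt\varepsilon).
\]
Coordinate $i+n$ of the vector in parentheses is $\omega_{i+n}\sin\theta+\cos\Theta(u)\ge1/\sqrt2$. So for small $\varepsilon$ the right side of \eqref{eq:der} is at least $1+\kappa/4$. By \eqref{eq:W}, its left side is at most $1+c\varepsilon\le1+\kappa/4$.
\end{proof}

\begin{theorem}\label{th:non}
Let $0<\kappa<1$, and let $\{y_n\}_{n\ge0}$ be any bounded sequence in a real Hilbert space $H_0$. There are a bounded closed convex set $C\subset\ell^2\oplus H_0$, a mapping $S:C\to C$ satisfying \eqref{eq:asp} with $k_n\equiv1$, a point $x\in C$ and a number $R>0$ such that
\[
S^nx=(Re_n,\,y_n),\qquad n\ge0.
\]
In particular, $S^nx-(0,y_n)$ converges weakly to $0$.
\end{theorem}
\begin{proof}
Fix $\varepsilon$ as in Lemma \ref{lem:der}. Condition \eqref{eq:asp} is preserved when $S$ is replaced by $z\mapsto RS(z/R)$. It therefore suffices to treat the case $\{y_n\}\subset B$, with $R=1$. Put $C=\Delta\times B$ and
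\[
S(a,y)=\big(U\rho(a),\,g(U\rho(a))\big).
\]
By Lemma \ref{lem:rho}, $S$ is continuous and $S^n(a,y)=(U^n\rho(a),g(U^n\rho(a)))$ for $n\ge1$. Since $\rho(e_0)=e_0$ and $g(e_n)=y_n$, the point $x=(e_0,y_0)$ has the required orbit.

Fix $n\ge1$. By \eqref{eq:id}, inequality \eqref{eq:asp} with $k_n=1$ says exactly that $W=\kappa I+(1-\kappa)S^n$ is nonexpansive. By continuity, it suffices to check this on pairs $z_0,z_1\in C$ whose $\ell^2$-components have all coordinates positive, since such points are dense. Let
\[
z(t)=(a(t),y(t))=(1-t)z_0+tz_1,\qquad\Lambda=\{t\in[0,1]:a(t)\notin\Omega\}.
\]
The set $\Lambda$ is closed.

Off $\Lambda$, the path $v(t)=S^nz(t)$ is smooth, and Lemma \ref{lem:der} gives $\|\dot v\|^2\le\|\dot z\|^2+\kappa\|\dot z-\dot v\|^2$. By \eqref{eq:id}, the path $Wz(t)$ has speed at most $\|z_1-z_0\|$ there. This finishes the proof if $\Lambda$ is empty.

Let $t\in\Lambda$. With respect to each $e_i$, the point $a(t)$ satisfies $\Theta(\log\sigma)\ge\theta>0$, and so $\sigma>\sigma_0$. Hence $S^nz(t)=(U^na(t),0)$. For $t_0=\min\Lambda$ and $t_1=\max\Lambda$ it follows that
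\[
\|Wz(t_1)-Wz(t_0)\|\le(t_1-t_0)\|z_1-z_0\|.
\]
Together with the speed bound on $(0,t_0)$ and $(t_1,1)$, this gives $\|Wz_1-Wz_0\|\le\|z_1-z_0\|$.
\end{proof}

\begin{corollary}
For every $\kappa\in(0,1)$ there is a self-mapping $S$ of a bounded closed convex subset of a separable Hilbert space that satisfies \eqref{eq:asp} with $k_n\equiv1$ and has an orbit whose Ces\`aro means do not converge weakly. There is no equivalent Hilbert norm for which $S$ is nonexpansive, or even asymptotically nonexpansive.
\end{corollary}
\begin{proof}
Apply Theorem \ref{th:non} with $H_0=\mathbb R$ to a sequence of zeros and ones whose Ces\`aro means diverge. For an asymptotically nonexpansive self-mapping of a bounded closed convex set in a Hilbert space, the Ces\`aro means of every orbit converge weakly \cite{HT}. Since equivalent norms have the same weak topology, the last claim follows.
\end{proof}

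\section{Numerical example}\label{sec:ex}

Take $H=\mathbb R^2$ and, for $s>1$,
\[
T_s=-\frac12I+\frac{\sqrt3}2\begin{pmatrix}0&-s\\1/s&0\end{pmatrix}.
\]
Then $T_s^3=I$, and for $n=1,2$,
\[
\max_{\|x\|=1}\langle T_s^nx,x\rangle=-\frac12+\frac{\sqrt3}4\Big(s-\frac1s\Big).
\]
So $T_s$ satisfies the hypothesis of Theorem \ref{th:main} exactly when $s\le2+\sqrt3$.

For $s=\sqrt3$ and $n=1,2$ we have $\langle T_s^nx,x\rangle\le0$ and $\|T_s^n\|=(1+\sqrt5)/2<\sqrt3$. Hence
\[
\|x\|^2+\tfrac12\|x-T_s^nx\|^2\ge\tfrac32\|x\|^2+\tfrac12\|T_s^nx\|^2\ge\|T_s^nx\|^2.
\]
Thus \eqref{eq:asp} holds with $\kappa=1/2$ and $k_n\equiv1$, although $\limsup_n\|T_s^n\|=1.618\ldots$. Condition \eqref{eq:kreiss} also fails, for every $s>1$. Indeed, as $\lambda$ approaches the eigenvalue $\exp(2\pi i/3)$ radially, its left side tends to the norm $(s+1/s)/2$ of the spectral projection.

Since $T_s^3=I$, any norm for which $T_s$ is nonexpansive is invariant under $T_s$. In the coordinates $(x_1,sx_2)$ the operator is a rotation through $2\pi/3$. Its invariant Hilbert norms are therefore the multiples of $(x_1^2+s^2x_2^2)^{1/2}$, and the least possible distortion is $s$. Consequently the constant of Theorem \ref{th:main} satisfies
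\[
K\ge2+\sqrt3=3.732\ldots.
\]
The upper bound produced by our proof is far larger, and we have not determined the best constant.

\begin{thebibliography}{99}
\bibitem{Bad} C. Badea, Operators near completely polynomially dominated ones and similarity problems, arXiv:math/0102160.
\bibitem{Bad2} C. Badea, Transfer of similarity to Hilbert space contractions through inner functions: a proof of Douglas's conjecture, arXiv:2611.01703.
\bibitem{Bai} J.-B. Baillon, Un th\'eor\`eme de type ergodique pour les contractions non lin\'eaires dans un espace de Hilbert, C. R. Acad. Sci. Paris S\'er. A-B 280 (1975), A1511--A1514.
\bibitem{CTY} N. Chalmoukis, G. Tsikalas, D. Yakubovich, Operators with small Kreiss constants, arXiv:2512.10025.
\bibitem{Dou} R. G. Douglas, On majorization, factorization, and range inclusion of operators on Hilbert space, Proc. Amer. Math. Soc. 17 (1966), 413--415.
\bibitem{Fog} S. R. Foguel, A counterexample to a problem of Sz.-Nagy, Proc. Amer. Math. Soc. 15 (1964), 788--790.
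\bibitem{GWZ} A. Gomilko, I. Wr\'obel, J. Zem\'anek, Numerical ranges in a strip, in: Operator Theory 20, Theta, Bucharest, 2006.
\bibitem{Hieu} D. V. Hieu, Parallel hybrid methods for generalized equilibrium problems and asymptotically strictly pseudocontractive mappings, arXiv preprint, January 2016.
\bibitem{HT} N. Hirano, W. Takahashi, Nonlinear ergodic theorems for nonexpansive mappings in Hilbert spaces, Kodai Math. J. 2 (1979), 11--25.
\bibitem{Hol} J. A. R. Holbrook, Operators similar to contractions, Acta Sci. Math. (Szeged) 34 (1973), 163--168.
\bibitem{Liu} Q. Liu, Convergence theorems of the sequence of iterates for asymptotically demicontractive and hemicontractive mappings, Nonlinear Anal. 26 (1996), 1835--1842.
\bibitem{Pau} V. Paulsen, Completely Bounded Maps and Operator Algebras, Cambridge University Press, 2002.
\bibitem{SNF} B. Sz.-Nagy, C. Foia\c s, Harmonic Analysis of Operators on Hilbert Space, North-Holland, 1970.
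\end{thebibliography}

\end{document}
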